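\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\End}{\hfill $\square$}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}

\begin{document}
\title{Sharp look-ahead conditions for closing the loop\\
in data-driven MPC of linear descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
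\maketitle

\begin{abstract}
We ask how much of its plan a data-driven predictive controller must make binding when the plant is non-causal. We consider regular, R-controllable and R-observable discrete-time linear descriptor systems with $m$ inputs, noise-free data, positive-definite quadratic costs, a terminal equality constraint, and a sufficiently long horizon. Applying only the first planned input, as proposed by Schmitz, Faulwasser, and Worthmann, leaves one free closed-loop signal for each pole at infinity. For an improper single-input plant, every plant trajectory is then a closed-loop trajectory. We determine which linear commitments to future inputs, honored by the later optimizations, restore exponential stability. The least look-aheads are the orders $k_1,\dots,k_m\geq0$ of the poles at infinity, and they can be computed from the data. For static linear laws, understood as interconnections, the least look-aheads are instead the $m$ smallest of the numbers $k_i+\tau$, $\tau=0,1,\dots$. In that class one step suffices, whatever the index, if there are at most $m/2$ poles at infinity.
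\end{abstract}

\section{Introduction}\label{sec:intro}

Willems' fundamental lemma~\cite{WRMDM05} replaces a linear model by a Hankel matrix of measured data. It underlies a family of model predictive control (MPC) schemes~\cite{Coulson19}, some of which come with stability guarantees~\cite{Berberich21}. Schmitz, Faulwasser, and Worthmann~\cite{SFW22} carried the lemma and the control scheme over to discrete-time descriptor systems. Their approach has since been applied to power networks~\cite{SEFW22} and extended to uncontrollable~\cite{Zhang25} and to stochastic plants~\cite{Ma26}, where closed-loop stability is left open. All these controllers apply the first input $u^\star(t)$ of the optimal plan and discard the rest.

A descriptor system, however, may anticipate its input. Suppose that $y(t)=u(t+1)$. Every plan that agrees with the measurements has $u^\star(t)=y(t-1)$, so the instruction to apply $u(t)=u^\star(t)$ merely repeats the plant equation. It is noted in \cite[Sec.~IV-A]{SFW22} that the past restricts the next inputs. As far as we know, the consequences for the closed loop have not been examined. This raises the question: \emph{how far ahead must the controller commit itself in order to close the loop?}

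Several related ideas are well established. Fixing the whole input sufficiently early makes a descriptor system causal, and causality can also be obtained by feedback of the current descriptor variable under a rank condition~\cite{Dai89}. Non-anticipative controls for finite-horizon stochastic descriptor problems are treated in \cite[Sec.~7]{FOPSW23}. Every linear behavior has a proper input-output partition~\cite{PW98}, and not every interconnection is a feedback loop~\cite{Willems97}. Our minimal commitments play a role similar to that of the interactor~\cite{WF76}. In economics, policies that react to forward-looking variables are known to admit multiple equilibria~\cite{BW97}. For models closed by a single policy rule, Loisel~\cite{Loisel09} constructs rules under which a prescribed solution is the only one. This is the closest precedent for Section~\ref{sec:static}, although the saving in look-ahead found there occurs only with several inputs.

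We answer the question for regular, R-controllable and R-observable plants with noise-free data, using the cost and the terminal constraint of~\cite{SFW22}. By the closed loop we mean the set of all plant trajectories that satisfy the equations imposed by the controller. Let $q$ be the number of finite eigenvalues, $s$ the nilpotency index, and $L\geq2(q+s-1)$ the horizon.

First, we compute the closed loop of the scheme in~\cite{SFW22}. It is stable if and only if the transfer function is proper (Corollary~\ref{cor:original}). Hence the stability assertion of \cite[Prop.~10]{SFW22} is valid for the predicted evolution, but it fails for the closed loop of every improper plant, including the example of that paper. Second, we characterize the linear commitments that repair the scheme and show that their least look-aheads are the pole orders at infinity (Theorems~\ref{th:loop} and~\ref{th:least}). Our horizon bound improves on the bound $2q+3s-2$ of~\cite{SFW22} and is sharp in terms of $q$ and $s$. Third, we find the least look-aheads of static linear laws, which do not adapt to their earlier announcements (Theorem~\ref{th:static}). These look-aheads can be arbitrarily much smaller than the pole orders.

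Section~\ref{sec:basics} relates the poles at infinity to the possible continuations of a measured trajectory. Section~\ref{sec:mpc} treats predictive control and Section~\ref{sec:static} static laws, each ending with examples. Section~\ref{sec:conclusions} concludes.\\

\noindent\textbf{Notation}: We write $[a:b]$ for the integers from $a$ to $b$, $(a)_+\doteq\max\{a,0\}$, and $\#$ for cardinality. The column $\mathbf f_{[a,b]}$ stacks $f(a),\dots,f(b)$. The Hankel matrix $H_L(\mathbf f_{[a,b]})$ has the columns $\mathbf f_{[t,t+L-1]}$, $t\in[a:b-L+1]$. A signal is persistently exciting of order $L$ if this matrix has full row rank. Rank, image, and kernel are denoted by $\rk$, $\im$, and $\ker$.

\section{Descriptor systems and poles at infinity}\label{sec:basics}

\noindent The plant is
\begin{subequations}\label{sys}
\begin{align}
Ex(t+1)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t)+Du(t),
\end{align}
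\end{subequations}
with $x(t)\in\R^n$, $u(t)\in\R^m$, and $y(t)\in\R^p$. Throughout, it is regular, i.e., $\det(\lambda E-A)\not\equiv0$. The quasi-Weierstra\ss{} form~\cite{BIT12,Dai89} then provides invertible $S$ and $P$ with
\begin{gather*}
SEP=\operatorname{diag}(I_q,N),\qquad SAP=\operatorname{diag}(A_1,I_{n-q}),\\
SB=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad CP=\begin{bmatrix}C_1&C_2\end{bmatrix},
\end{gather*}
where $N^s=0\neq N^{s-1}$. We take $s\geq2$, since otherwise no future inputs occur. We also assume throughout that \eqref{sys} is R-controllable and R-observable, which means that $(A_1,B_1)$ is controllable and $(C_1,A_1)$ is observable.

Writing $P^{-1}x=(z_1,z_2)$, one has $z_2(t)=-\sum_{j=0}^{s-1}N^jB_2u(t+j)$, and \eqref{sys} reduces to
\begin{subequations}\label{red}
\begin{align}
z_1(t+1)&=A_1z_1(t)+B_1u(t),\\
y(t)&=C_1z_1(t)+G_0u(t)+G\,\bu_{[t+1,t+s-1]}.\label{redb}
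\end{align}
\end{subequations}
Here $G_0\doteq D-C_2B_2$, $G\doteq\begin{bmatrix}G_1&\cdots&G_{s-1}\end{bmatrix}$, and $G_j\doteq-C_2N^jB_2$ for $j\geq1$. The transfer function has the polynomial part $\sum_jG_j\lambda^j$, so it is proper exactly if $G=0$.

A \emph{trajectory} is a signal $w=(u,y)$ that satisfies \eqref{red}, for some $z_1$, from some integer time on. The trajectories starting at time zero form the manifest behavior $\mathfrak B$, and $\mathfrak B[a,b]$ is the space of their segments $\bw_{[a,b]}$. Since $\begin{bmatrix}A_1&B_1\end{bmatrix}$ is surjective, trajectories can be continued to the left. Thus $\mathfrak B[a,b]$ depends only on $b-a$. With $\ell\doteq q+s-1$, we call
\[
\xi(t)\doteq\bw_{[t-\ell,t-1]}\in\cX\doteq\mathfrak B[0,\ell-1]
\]
the \emph{window} of $w$ at time $t$.

Let $J$ be the block shift on $\R^{m(s-1)}$ that maps $(b_1,\dots,b_{s-1})$ to $(0,b_1,\dots,b_{s-2})$. Then $J^{s-1}=0$ and $GJ=\begin{bmatrix}G_2&\cdots&G_{s-1}&0\end{bmatrix}$. For a matrix $X$ with $m(s-1)$ columns put
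\[
\cO(X)\doteq\begin{bmatrix}X\\XJ\\\vdots\\XJ^{s-2}\end{bmatrix},
\]
and let $\cM(X)$ be the row space of $\cO(X)$. This space is invariant under $a\mapsto aJ$, and $\cM(X)J=\cM(XJ)$.

\begin{definition}[Poles at infinity]
Let $k_1\geq\dots\geq k_\rho\geq1$ be the sizes of the Jordan blocks of $a\mapsto aJ$ on $\cM(G)$. We say that \eqref{sys} has $\rho$ \emph{poles at infinity}, of \emph{orders} $k_1,\dots,k_\rho$. We set $k_i\doteq0$ for $\rho<i\leq m$.\End
\end{definition}

The left kernel of $J$ has dimension $m$, so $\rho\leq m$. Moreover, $k_1\leq s-1$, and $\rho=0$ exactly if the transfer function is proper. The Jordan form gives
\begin{equation}\label{ranks}
\rk\cO(GJ^d)-\rk\cO(GJ^{d+1})=\#\{i\,|\,k_i>d\}
\end{equation}
for $d\geq0$. This is the classical rank description of the Smith--McMillan pole orders~\cite{VDV79}, which justifies the name.

The first lemma describes what a window reveals. Its part on $z_1$ is the argument of \cite[Lemma~3]{SFW22}.

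\begin{lemma}[Continuation of trajectories]\label{lem:cont}
\begin{itemize}
\item[(a)] A trajectory with $\xi(t)=0$ has $z_1=0$ on $[t-\ell:t]$ and
\begin{equation}\label{cons}
\cO(G)\,\bu_{[t,t+s-2]}=0.
\end{equation}
Conversely, every input $u(t),u(t+1),\dots$ satisfying \eqref{cons} belongs to a trajectory that vanishes before $t$.
\item[(b)] If two trajectories have the same window at time $t$, then following the first before $t$ and the second from $t$ on gives a trajectory.
\item[(c)] If $\bw_{[0,t]}\in\mathfrak B[0,t]$ for all $t\geq0$, then $w\in\mathfrak B$.\End
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\xi(t)=0$. At the $q$ instants $\tau\in[t-\ell:t-s]$, equation \eqref{redb} reads $0=C_1A_1^{\tau-t+\ell}z_1(t-\ell)$. Observability gives $z_1(t-\ell)=0$, and hence $z_1=0$ on $[t-\ell:t]$. Whenever $u$ and $z_1$ vanish on $[t-i:t-1]$, $i\geq1$, we have
\begin{equation}\label{past}
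y(t-i)=GJ^{i-1}\bu_{[t,t+s-2]}.
\end{equation}
As $s-1\leq\ell$, this yields \eqref{cons}. For the converse, set $u$ and $z_1$ to zero before $t$ and use \eqref{past} again.

(b) By (a), the second trajectory minus the first agrees from $t$ on with a trajectory that vanishes before $t$. Add the latter to the first.

(c) By (a), all trajectories beginning with $\bw_{[0,\ell-1]}$ share the value $z_1(0)$. With this initial value, \eqref{redb} holds for $w$ at each time, because it involves only finitely many samples.
\end{proof}

Let $\cZ$ be the space of trajectories that vanish at all negative times. By Lemma~\ref{lem:cont}, it describes the freedom that remains once a window has been measured. Put
\begin{gather*}
\cW\doteq\{w(0)\,|\,w\in\cZ\},\qquad \cV\doteq\{v\in\R^p\,|\,(0,v)\in\cW\},\\
r_d\doteq\dim\{\bu_{[0,d]}\,|\,(u,y)\in\cZ\}.
\end{gather*}

\begin{lemma}[Degrees of freedom]\label{lem:count}
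We have $\cV=G\ker\cO(GJ)$, $\dim\cV=\rho$, $\dim\cW=m$, and
\begin{equation}\label{rd}
r_d=\sum_{i=1}^m(d+1-k_i)_+
\end{equation}
for all $d\geq0$.\End
\end{lemma}
\begin{proof}
The inputs occurring in $\cZ$ are restricted only by \eqref{cons} with $t=0$. Up to trailing zero blocks, the rows that annihilate all $\bu_{[0,d]}$ are therefore the $a\in\cM(G)$ with $aJ^{d+1}=0$. They form a space of dimension $\sum_i\min\{k_i,d+1\}$. Subtracting this from $m(d+1)$ gives \eqref{rd}.

If $u(0)=0$ and $b\doteq\bu_{[1,s-1]}$, then $\bu_{[0,s-2]}=Jb$ and $y(0)=Gb$. Hence $\cV=G\ker\cO(GJ)$. Since $\ker G\cap\ker\cO(GJ)=\ker\cO(G)$, equation \eqref{ranks} gives $\dim\cV=\rho$. Finally, $\dim\cW=r_0+\dim\cV=m$.
\end{proof}

\section{Data-driven predictive control with commitments}\label{sec:mpc}

\noindent By Lemma~\ref{lem:count}, each new sample has $m$ degrees of freedom, but only $m-\rho$ of them appear in the current input. We therefore let the controller fix linear combinations of future inputs as well.

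\subsection{Optimal control problem and algorithm}

\noindent A \emph{commitment rule} is a matrix $\Gamma\in\R^{c\times m(s-1)}$. At time $t$ the controller makes the value of
\[
\gamma(t)\doteq\Gamma\,\bu_{[t+1,t+s-1]}
\]
binding, for instance by writing future input components to a buffer. The \emph{look-ahead} of a row $a$ of $\Gamma$ is the least $d\geq0$ with $aJ^d=0$. Such a row involves no input later than $u(t+d)$.

The \emph{extended trajectories} $(u,y,\gamma)$ obey equations of the form \eqref{red}, with the rows of $\Gamma$ appended to $G$ and zero rows appended to $C_1$ and $G_0$. Hence Lemma~\ref{lem:cont} applies to them. We denote their windows by $\eta(t)$ and the space of these windows by $\cX_\Gamma$.

Let $\bar w=(\bar u,\bar y)$ be noise-free data on $[0:T-1]$ such that $\mathcal H\doteq H_{\ell+L}(\bar\bw_{[0,T-s]})$ satisfies
\begin{equation}\label{data}
\im\mathcal H=\mathfrak B[0,\ell+L-1].
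\end{equation}
By \cite[Lemma~5]{SFW22}, this holds if $\bar u$ is persistently exciting of order $L+2\ell$ and $T\geq(m+1)(L+2\ell+1)-1$. For symmetric positive-definite $Q$ and $R$, consider the optimal control problem (OCP)
\begin{subequations}\label{ocp}
\begin{equation}
\underset{\hat w=(\hat u,\hat y),\,\alpha}{\textrm{minimize}}\ \sum_{\tau=t}^{t+L-1}\hat y(\tau)^\top Q\hat y(\tau)+\hat u(\tau)^\top R\hat u(\tau)
\end{equation}
subject to
\begin{align}
\hat\bw_{[t-\ell,t+L-1]}&=\mathcal H\alpha,\\
\hat\bw_{[t-\ell,t-1]}&=\xi(t),\label{ocpini}\\
\hat\bw_{[t+L-\ell,t+L-1]}&=0,\\
\Gamma\hat\bu_{[\tau+1,\tau+s-1]}&=\gamma(\tau),\quad\tau\in[t-\ell:t-1].\label{ocpcom}
\end{align}
\end{subequations}
Without \eqref{ocpcom}, this is the OCP of~\cite{SFW22}. For $\Gamma=0$, Algorithm~\ref{algo} is the scheme proposed there, started at time $\ell$. The initial values $\gamma(0),\dots,\gamma(\ell-1)$ may be taken from any trajectory with the first measured window, e.g., from a solution of \eqref{ocp} without \eqref{ocpcom}.

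\begin{algorithm}[ht]
\caption{\textbf{: Predictive control with commitments}\\
\textbf{Input}: horizon $L$, data $\bar w$, rule $\Gamma$}\label{algo}
\begin{algorithmic}[1]
\FOR{$t=\ell,\ell+1,\dots$}
\STATE Form $\eta(t)$ from measurements and commitments
\STATE Compute the optimal plan $(u^\star,y^\star)$ of \eqref{ocp}
\STATE Impose $u(t)=u^\star(t)$ and $\gamma(t)=\Gamma\bu^\star_{[t+1,t+s-1]}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Closed loop]
The \emph{closed loop} $\mathfrak C_\Gamma$ consists of all $w\in\mathfrak B$ such that, for every $t\geq\ell$, OCP~\eqref{ocp} is feasible and the equations in line~4 hold. The rule $\Gamma$ is \emph{stabilizing} if there are $M>0$ and $\theta\in(0,1)$ with $\|\eta(t)\|\leq M\theta^{t-\ell}\|\eta(\ell)\|$ for all $w\in\mathfrak C_\Gamma$ and $t\geq\ell$.\End
\end{definition}

For a stabilizing rule the state $x$ decays exponentially, too. Indeed, $z_1(t)$ is a linear function of $\xi(t)$ by Lemma~\ref{lem:cont}, and $z_2$ is a moving sum of inputs.

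\begin{lemma}[Predicted evolution]\label{lem:pred}
Let $L\geq2\ell$. For every $\eta(t)\in\cX_\Gamma$, OCP~\eqref{ocp} has a unique optimal plan. Its extended sample at time $t$ equals $F_L\eta(t)$ for a linear map $F_L$. The recursion $(u,y,\gamma)(t)=F_L\eta(t)$ is exponentially stable on $\cX_\Gamma$.\End
\end{lemma}
\begin{proof}
By \eqref{data} and Lemma~\ref{lem:cont}(b), feasible plans can be continued by zero. They thus correspond to the trajectories with extended window $\eta(t)$ that vanish from time $t+L-\ell$ on.

Take any trajectory with extended window $\eta(t)$ and keep its inputs up to time $t+s-2$. This preserves the window. Use the next $q$ inputs to reach $z_1(t+\ell)=0$, and let $u=0$ afterwards. The result vanishes from $t+\ell\leq t+L-\ell$ on, so it is feasible. The constraints are linear and the cost is positive definite in $\hat\bw_{[t,t+L-1]}$. Hence the optimal plan is unique and linear in $\eta(t)$.

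Stability follows from the standard argument~\cite{Mayne00}. Along the recursion, $\eta(t+1)$ is a window of the plan made at time $t$, so the tail of this plan is feasible at $t+1$. The optimal value therefore drops at least by the stage cost at time $t$. Thus $u$ and $y$ are square summable, and $\eta(t)\to0$ for every initial window. For a linear recursion this implies exponential stability.
\end{proof}

\begin{remark}[Sharpness of the horizon]
Let $m=1$ and $G_{s-1}\neq0$, so that $\cO(G)$ is injective. Consider a trajectory with $z_1=0$ and $u=0$ before time $t+s-2$, and with $u(t+s-2)=1$. By Lemma~\ref{lem:cont}(a), every trajectory with the same window $\xi(t)$ has the same $z_1(t)$ and $\bu_{[t,t+s-2]}$. If $q=0$, then $u(t+\ell-1)=1$. If $q\geq1$, then
\[
z_1(t+\ell-1)\in A_1^{q-1}B_1+\operatorname{span}\{A_1^jB_1\,|\,0\leq j<q-1\},
\]
which is nonzero by controllability. So none of these trajectories vanishes from $t+\ell-1$ on, and \eqref{ocp} is infeasible for $L<2\ell$, even without \eqref{ocpcom}.\End
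\end{remark}

\subsection{The closed loop}

\noindent The argument just given presumes that the plant produces the predicted output. The next result shows how far it may deviate.

\begin{theorem}[Structure of the closed loop]\label{th:loop}
Let $L\geq2\ell$, let \eqref{data} hold, and put
\[
\cV_\Gamma\doteq G\bigl(\ker\cO(GJ)\cap\ker\cO(\Gamma)\bigr).
\]
Then $\mathfrak C_\Gamma$ consists exactly of the signals $(u,y)$ generated by
\begin{equation}\label{loop}
(u,y,\gamma)(t)=F_L\eta(t)+(0,v(t),0),\qquad t\geq\ell,
\end{equation}
with arbitrary $\eta(\ell)\in\cX_\Gamma$ and arbitrary $v(t)\in\cV_\Gamma$. Moreover, the following statements are equivalent:
\begin{itemize}
\item[(a)] $\Gamma$ is stabilizing;
\item[(b)] every $w\in\mathfrak C_\Gamma$ with $\eta(\ell)=0$ is bounded;
\item[(c)] each $\eta(\ell)\in\cX_\Gamma$ belongs to exactly one $w\in\mathfrak C_\Gamma$;
\item[(d)] $\cM(G)\subseteq\cM(\Gamma)$.\End
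\end{itemize}
\end{theorem}
\begin{proof}
Step 1. We apply Lemma~\ref{lem:cont}(a) to extended trajectories. One with $\eta(t)=0$, $u(t)=0$, and $\bu_{[t+1,t+s-1]}=b$ exists if and only if $\cO(G)Jb=0$ and $\cO(\Gamma)Jb=0$. It then has $y(t)=Gb$ and $\gamma(t)=\Gamma b$. Hence the sample $(0,v,0)$ can follow the zero window if and only if $v\in\cV_\Gamma$.

Let $w\in\mathfrak C_\Gamma$ and $t\geq\ell$. The difference between $w$ and the optimal plan made at time $t$ has zero extended window, $u(t)=0$, and $\gamma(t)=0$. This gives \eqref{loop}.

Conversely, let $\eta(t)\in\cX_\Gamma$ and $v(t)\in\cV_\Gamma$. By linearity, some extended trajectory continues $\eta(t)$ by the sample \eqref{loop}. Induction with Lemma~\ref{lem:cont}(b), followed by Lemma~\ref{lem:cont}(c), shows that every solution of \eqref{loop} is an extended trajectory. Along it, \eqref{ocp} is feasible by Lemma~\ref{lem:pred}, and line~4 holds.

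Step 2. We show that (d) is equivalent to $\cV_\Gamma=\{0\}$. Condition (d) says that $\ker\cO(\Gamma)\subseteq\ker\cO(G)$, which implies $\cV_\Gamma=\{0\}$. If (d) fails, choose $b\in\ker\cO(\Gamma)\setminus\ker\cO(G)$ and the largest $i$ with $GJ^ib\neq0$. Then $J^ib$ lies in both $\ker\cO(GJ)$ and $\ker\cO(\Gamma)$. Therefore $0\neq GJ^ib\in\cV_\Gamma$.

Step 3. If $\cV_\Gamma=\{0\}$, then (a)--(c) follow from \eqref{loop} and Lemma~\ref{lem:pred}. Otherwise, start from $\eta(\ell)=0$ and choose $v(t)$ recursively such that $\|y(t)\|\geq t$. Since the zero trajectory also lies in $\mathfrak C_\Gamma$, each of (a)--(c) fails.
\end{proof}

We call $\dim\cV_\Gamma$ the number of \emph{free signals} of the closed loop. Step~1 treats each instant separately. Thus, under (d), the equations imposed up to time $t$ already force $y(t)=y^\star(t)$, and they never contradict each other.

\begin{corollary}[Applying the first input only]\label{cor:original}
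Under the assumptions of Theorem~\ref{th:loop}, the closed loop $\mathfrak C_0$ of the scheme in~\cite{SFW22} has exactly $\rho$ free signals. It is exponentially stable if the transfer function is proper. Otherwise it contains unbounded trajectories with zero initial window. Furthermore, $\mathfrak C_0=\mathfrak B$ if and only if $\rho=m$, which holds for every improper single-input plant.\End
\end{corollary}
\begin{proof}
Lemma~\ref{lem:count} gives $\cV_0=\cV$ and $\dim\cV=\rho$. After any window, the plant admits the samples in $w^\star(t)+\cW$, and the closed loop admits those in $w^\star(t)+(\{0\}\times\cV)$. These sets coincide exactly if $\rho=m$.
\end{proof}

\begin{remark}[Initial states and constraints]
Prescribing the initial descriptor state does not remove the free signals. If $\eta(\ell)=0$ and $v$ vanishes for long enough, then $x$ vanishes on any given initial interval. Input and output constraints with the origin in their interior do not remove them either. By Lemma~\ref{lem:pred}, a small constant $v\neq0$ keeps all windows and plans small, so the constraints stay inactive, while \eqref{loop} excludes $\eta(t)\to0$. On the other hand, the power network in~\cite{SEFW22} has $s=1$ and is not affected.\End
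\end{remark}

\subsection{The least look-ahead}

\begin{theorem}[Minimal and robust rules]\label{th:least}
Let $L\geq2\ell$ and let \eqref{data} hold.
\begin{itemize}
\item[(a)] Let $d_1\geq\dots\geq d_c\geq0$. A stabilizing rule whose $c$ rows have look-aheads at most $d_1,\dots,d_c$ exists if and only if $c\geq\rho$ and $d_i\geq k_i$ for all $i\in[1:\rho]$.
\item[(b)] Committing to the whole vector $u(t+d)$, $d\in[1:s-1]$, leaves exactly $\#\{i\,|\,k_i>d\}$ free signals.
\item[(c)] A rule $\Gamma$ is stabilizing for all sufficiently small perturbations of $B$ and $C$, each plant being controlled with its own data, if and only if the last $m$ columns of $\Gamma$ are linearly independent.\End
\end{itemize}
\end{theorem}
\begin{proof}
(a) For a space $\cM$ of rows with $\cM J\subseteq\cM$, put
\[
\mu(\cM)\doteq\dim\{a\in\cM\,|\,aJ=0\}=\dim\cM-\dim\cM J.
\]
The first expression is monotone in $\cM$. The second shows that $\mu(\cM(X))$ is at most the number of nonzero rows of $X$. If $\Gamma$ is stabilizing, then $\cM(GJ^d)\subseteq\cM(\Gamma J^d)$ for all $d\geq0$. Using \eqref{ranks}, we get
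\begin{align*}
\#\{i\,|\,k_i>d\}&=\mu(\cM(GJ^d))\\
&\leq\mu(\cM(\Gamma J^d))\leq\#\{i\,|\,d_i>d\}.
\end{align*}
For $j\leq\rho$, the choice $d=k_j-1$ gives $c\geq j$ and $d_j\geq k_j$. Conversely, take as rows of $\Gamma$ the generators of the $\rho$ chains in a Jordan basis of $\cM(G)$, followed by zero rows. The generators have the look-aheads $k_1,\dots,k_\rho$, and $\cM(\Gamma)=\cM(G)$.

(b) Here $\ker\cO(\Gamma)=\im J^d$, and so $\cV_\Gamma=GJ^d\ker\cO(GJ^{d+1})$. The dimension of this space is the left-hand side of \eqref{ranks}.

(c) Small perturbations of $B$ and $C$ preserve $q$, $s$, and the standing assumptions. Let $\Gamma_{s-1}$ consist of the last $m$ columns of $\Gamma$. The matrix $\cO(\Gamma)$ is block anti-triangular with $\Gamma_{s-1}$ on its anti-diagonal. If $\Gamma_{s-1}$ is injective, so is $\cO(\Gamma)$, and condition (d) of Theorem~\ref{th:loop} holds for every $G$. Otherwise, let $\Gamma_{s-1}e=0$ with $e\neq0$, and put $b\doteq(0,\dots,0,e)$. Then $Jb=0$ and $\Gamma b=0$, so $\cV_\Gamma$ contains $Gb=-C_2N^{s-1}B_2e$. As $N^{s-1}\neq0$, this is a nonzero polynomial in $(B_2,C_2)$. Hence it does not vanish identically on any open set.
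\end{proof}

\begin{remark}[Computation from data]
Let $W$ and $U_d$ be the rows of $\mathcal H$ that produce $\hat\bw_{[t-\ell,t-1]}$ and $\hat\bu_{[t,t+d]}$, where $d<L$. By \eqref{data}, $U_d\ker W=\{\bu_{[0,d]}\,|\,(u,y)\in\cZ\}$. Therefore
\[
r_d=\rk\begin{bmatrix}W\\U_d\end{bmatrix}-\rk W,\qquad \#\{i\,|\,k_i\leq d\}=r_d-r_{d-1},
\]
with $r_{-1}\doteq0$. In particular, the first input suffices if and only if $r_0=m$. By \eqref{cons}, $\cM(G)$ is the annihilator of $U_{s-2}\ker W$. So a minimal rule can be found without identifying \eqref{sys}. For a rule with $\cM(\Gamma)=\cM(G)$, \eqref{cons} and the analogue of \eqref{past} for $\gamma$ show that \eqref{ocpini} implies \eqref{ocpcom}. The OCP of~\cite{SFW22} is then unchanged, and only line~4 differs.\End
\end{remark}

\subsection{Examples}

\noindent With the transformation given in \cite[Sec.~IV-C]{SFW22}, the plant considered there has $q=s=2$ and reads
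\begin{align*}
z_1(t+1)&=\begin{bmatrix}1&1\\0&1\end{bmatrix}z_1(t)+\begin{bmatrix}0\\1\end{bmatrix}u(t),\\
y(t)&=\begin{bmatrix}1&1\\0&1\\0&0\\1&0\end{bmatrix}z_1(t)+\begin{bmatrix}0\\0\\u(t+1)\\u(t)\end{bmatrix}.
\end{align*}
Constraint \eqref{ocpini} forces $u^\star(t)=y_3(t-1)$ for all weights and all $L\geq6$. Thus $\mathfrak C_0=\mathfrak B$, and for instance $u(t)=2^t$ is a closed-loop input. Committing to $u(t+1)$ stabilizes the plant for every $L\geq6$. For $L=6$ there is only one feasible plan, and the commitment is
\[
u(t+1)=-y_1(t-1)-3y_2(t-1)-3u(t-1)-2u(t).
\]
The closed loop then comes to rest after three steps.

One might hope that the customary slack on past outputs~\cite{Coulson19} makes commitments unnecessary. Consider, however,
\[
y(t)=u(t+2)+\tfrac12u(t+1),
\]
realized with $q=0$ and $s=3$. Let $Q=R=1$, $\Gamma=0$, and $L\geq4$. Replace the output part of \eqref{ocpini} by a quadratic penalty with weight $\beta>0$, and put $\Delta_j\doteq\hat u(t+j)-u(t+j)$. Minimizing over $\hat u(t+2),\hat u(t+3),\dots$ leaves the cost
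\[
\hat u(t)^2+\omega\,\hat u(t+1)^2+\beta\bigl(\Delta_0^2+(\Delta_1+\tfrac12\Delta_0)^2\bigr).
\]
Here $1\leq\omega\leq5/4$, since the later inputs may be set to zero. The minimizer has $\Delta_0=0$ if and only if some $\Delta_1$ satisfies $u(t)+\beta\Delta_1/2=0$ and $\omega u(t+1)+(\omega+\beta)\Delta_1=0$. The closed loop is therefore
\[
u(t+1)=\Bigl(\frac2\beta+\frac2\omega\Bigr)u(t),\qquad t\geq\ell.
\]
Its pole exceeds $8/5$ for every such $\beta$ and $L$, although the plant has no finite pole.

\section{Static control laws for descriptor systems}\label{sec:static}

\noindent Algorithm~\ref{algo} adapts each plan to the earlier commitments. We now consider laws that use the current window only.

\subsection{Feedback without look-ahead}

\noindent No choice of cost or constraints can repair a static feedback to the current input, even a nonlinear or discontinuous one.

\begin{proposition}[Existence excludes stability]
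Let $\rho\geq1$, and let $\kappa$ map a neighborhood of $0\in\cX$ to $\R^m$ with $\kappa(0)=0$. Suppose that every sufficiently small $\xi(\ell)\in\cX$ belongs to some $w\in\mathfrak B$ with $u(t)=\kappa(\xi(t))$ for all $t\geq\ell$. Then there is a nonzero trajectory of this kind with $\xi(\ell)=0$. In particular, the origin is not Lyapunov stable.\End
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:count}, there are trajectories with $\xi(\ell)=0$ and $w(\ell)=(0,v)$, where $v\neq0$ is arbitrarily small. They obey the feedback at time $\ell$. By assumption and time invariance, some trajectory with the same window $\xi(\ell+1)$ obeys it from time $\ell+1$ on. Join the two by Lemma~\ref{lem:cont}(b).
\end{proof}

\subsection{Linear laws with look-ahead}

\begin{definition}[Static linear law]
A \emph{static linear law} with look-aheads $d_1\geq\dots\geq d_c\geq0$ is a system of scalar equations
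\begin{equation}\label{law}
a_j\bu_{[t,t+d_j]}=K_j\xi(t),\qquad j\in[1:c],\quad t\geq\ell,
\end{equation}
with arbitrary constant rows $a_j$ and $K_j$. It is \emph{well posed} if every $\xi(\ell)\in\cX$ belongs to exactly one $w\in\mathfrak B$ satisfying \eqref{law}.\End
\end{definition}

Let $h_1\geq\dots\geq h_m$ be the $m$ smallest members, counted with multiplicity, of the family
\[
k_i+\tau,\qquad i\in[1:m],\quad\tau=0,1,2,\dots
\]
Clearly $h_j\leq k_j$. By \eqref{rd}, exactly $r_d$ members are at most $d$. Hence
\begin{equation}\label{hj}
h_j=\min\{d\geq0\,|\,r_d\geq m+1-j\}.
\end{equation}
Below, $F_L:\cX\to\R^{m+p}$ is the map of Lemma~\ref{lem:pred} for $\Gamma=0$ and some $L\geq2\ell$, with the trivial component $\gamma$ omitted.

\begin{theorem}[Least look-ahead of static laws]\label{th:static}
A well-posed static linear law with look-aheads $d_1\geq\dots\geq d_c\geq0$ exists if and only if
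\[
c\geq m\quad\text{and}\quad d_j\geq h_j\ \text{ for all }j\in[1:m].
\]
In this case the law can be chosen such that its solutions obey an exponentially stable recursion $w(t)=F\xi(t)$, with $F$ arbitrarily close to $F_L$.\End
\end{theorem}
\begin{proof}
Call a linear map $F:\cX\to\R^{m+p}$ a \emph{planner} if $(\xi,F\xi)\in\mathfrak B[0,\ell]$ for all $\xi\in\cX$. The planners form an affine space: they are the linear maps with $\im(F-F_L)\subseteq\cW$. By Lemma~\ref{lem:cont}, for any planner $F$ the behavior $\mathfrak B$ consists of the solutions of
\begin{equation}\label{innov}
w(t)=F\xi(t)+e(t),\qquad e(t)\in\cW,\quad t\geq\ell,
\end{equation}
with $\xi(\ell)\in\cX$. For $e\in\cW$, let $\Sigma_Fe\in\cZ$ be the trajectory with $w(0)=e$ and $w(t)=F\xi(t)$ for $t\geq1$. Step~1 proves necessity, and Steps~2--4 construct the law.

Step 1. Let \eqref{law} be well posed. Its solution depends linearly on $\xi(\ell)$, so $F:\xi(\ell)\mapsto w(\ell)$ is a planner. Left shifts of solutions are solutions. Hence the solutions are exactly the trajectories with $w(t)=F\xi(t)$ for $t\geq\ell$.

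Consequently, $\Sigma_Fe$ satisfies the equations in \eqref{law} at all times $t\geq1$. If it satisfies them at $t=0$ as well, it is a shifted solution with zero initial window, and so $e=0$. With $u$ denoting the input of $\Sigma_Fe$, the linear map
\[
\cW\ni e\mapsto\bigl(a_i\bu_{[0,d_i]}\bigr)_{i\in[1:c]}
\]
is therefore injective. Since $\dim\cW=m$, we get $c\geq m$. The components with $i\geq j$ depend only on $\bu_{[0,d_j]}$, so $m\leq j-1+r_{d_j}$. By \eqref{hj}, this means $d_j\geq h_j$.

Step 2. We choose the rows $a_j$. Let $\Phi_d$ be the space of functionals $w\mapsto a\bu_{[0,d]}$ on $\cZ$, with $\Phi_d\doteq\{0\}$ for $d<0$. These spaces increase with $d$, and $\dim\Phi_d=r_d$. Choose a basis of $\Phi_0$, extend it to a basis of $\Phi_1$, and so on, stopping after $m$ elements. Number these in reverse order. By \eqref{hj}, they can be written as
\[
\psi_j(w)=a_j\bu_{[0,h_j]},\qquad j\in[1:m],
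\]
and their span $\Psi$ satisfies
\begin{equation}\label{flag}
\Phi_{h_1-1}\subseteq\Psi\subseteq\Phi_{h_1}.
\end{equation}

Step 3. Call a planner $F$ \emph{separating} if $e\mapsto(\psi_j(\Sigma_Fe))_{j\in[1:m]}$ is injective on $\cW$. We claim that separating planners are dense among all planners. In a fixed basis $e_1,\dots,e_m$ of $\cW$, the determinant of this map is a polynomial in $F$. So it suffices to find one separating planner.

The subspaces $\{w\in\cZ\,|\,w(0)=0\}$ and $\bigcap_j\ker\psi_j$ both have codimension $m$ in $\cZ$. They thus have a common complement. Parameterizing it by $w(0)$ gives a linear map $\Sigma:\cW\to\cZ$ such that $(\Sigma e)(0)=e$ and $e\mapsto(\psi_j(\Sigma e))_j$ is injective.

Let $\xi_{i,t}$ be the window of $\Sigma e_i$ at time $t\in[1:\ell]$. It begins with $\ell-t$ zero samples, followed by $e_i$. This echelon structure makes the $m\ell$ vectors $\xi_{i,t}$ linearly independent. Since $(\Sigma e_i)(t)-F_L\xi_{i,t}\in\cW$, there is a planner $F$ with $F\xi_{i,t}=(\Sigma e_i)(t)$ for all these $i$ and $t$. Then $\Sigma_Fe$ and $\Sigma e$ agree on $[0:\ell]$. As $h_1\leq k_1\leq s-1\leq\ell$, this planner is separating.

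Step 4. Fix a separating planner $F$ close to $F_L$. By Lemma~\ref{lem:pred} and continuity of the spectral radius, we may assume that $w(t)=F\xi(t)$ is exponentially stable. Let $K_j\xi$ be the value of $a_j\bu_{[t,t+h_j]}$ along this recursion when $\xi(t)=\xi$. We show that the resulting $m$ equations are well posed.

Let $\delta$ be the delay on $\cZ$, i.e., $(\delta w)(t)=w(t-1)$. Note that $\psi\circ\delta^i\in\Phi_{d-i}$ for $\psi\in\Phi_d$. For $w\in\mathfrak B$, superposition in \eqref{innov} gives
\[
a_j\bu_{[t,t+h_j]}-K_j\xi(t)=\sum_{i=0}^{h_1}\psi_j\bigl(\delta^i\Sigma_Fe(t+i)\bigr).
\]
Hence $w$ satisfies the law if and only if
\begin{equation}\label{err}
\sum_{i=0}^{h_1}(\psi\circ\delta^i)\bigl(\Sigma_Fe(t+i)\bigr)=0
\end{equation}
for all $\psi\in\Psi$ and $t\geq\ell$. This holds if $e=0$, which proves existence.

Conversely, assume \eqref{err}. We show by induction on $d\in[-1:h_1]$ that $\psi(\Sigma_Fe(t))=0$ for all $\psi\in\Psi\cap\Phi_d$ and all $t\geq\ell$. The case $d=-1$ is trivial. Let $d\geq0$ and $\psi\in\Psi\cap\Phi_d$. For $i\geq1$, the functional $\psi\circ\delta^i$ lies in $\Phi_{d-1}$, which is contained in $\Psi$ by \eqref{flag}. By the induction hypothesis, only the term $i=0$ of \eqref{err} remains, and so it vanishes as well. For $d=h_1$ we obtain $\psi_j(\Sigma_Fe(t))=0$ for all $j$. Since $F$ is separating, $e=0$. This proves uniqueness.

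Larger $d_j$ and $c>m$ are covered by adding zero coefficients and zero equations.
\end{proof}

If $\rho<m$, then $r_d\geq(d+1)(m-\rho)$, and therefore
\[
h_1\leq\Bigl\lceil\frac{\rho}{m-\rho}\Bigr\rceil\leq m-1,
\]
regardless of the index and of the pole orders. In particular, $h_1=1$ whenever $1\leq\rho\leq m/2$. For $m=1$ one has $h_1=k_1$, and nothing is gained.

\begin{remark}[Meaning of the shorter look-ahead]
Theorems~\ref{th:least} and~\ref{th:static} concern different classes of controllers. After a deviation, Algorithm~\ref{algo} fits the new plan to its old commitments, so the deviation can persist. The law constructed above would contradict its earlier equations instead, so no trajectory contains a deviation. It is thus a controller in the sense of interconnection~\cite{Willems97}. If $d_1<k_1$, the equations up to time $t$ do not yet determine $y(t)$. Indeed, by Lemma~\ref{lem:count} and Theorem~\ref{th:least}(b), some element of $\cZ$ has $\bu_{[0,d_1]}=0$ and $y(0)\neq0$. If each output has to be fixed by the decisions made so far, look-ahead $k_1$ remains necessary.\End
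\end{remark}

\subsection{Example}

\noindent Let $m=2$ and $y(t)=u_1(t+k)$ with $k\geq2$, realized with $q=0$ and $s=k+1$. Then $(k_1,k_2)=(k,0)$, so Algorithm~\ref{algo} must commit $k$ steps ahead. In contrast, $(h_1,h_2)=(1,0)$. These look-aheads are attained by
\[
u_2(t+1)=0,\qquad u_2(t)=y(t-1),\qquad t\geq\ell.
\]
The first equation at time $t$ and the second at time $t+1$ force $y(t)=0$. Together with $u_1(t)=y(t-k)$, this gives exactly one trajectory for each initial window, and it reaches zero in finite time.

\section{Conclusions}\label{sec:conclusions}

\noindent For regular, R-controllable and R-observable descriptor systems with noise-free data, we have determined how far ahead a terminal-constrained predictive controller must commit itself. For horizons $L\geq2(q+s-1)$, applying the first planned input closes the loop only if the transfer function is proper. Otherwise each pole at infinity calls for one linear commitment whose look-ahead is at least its order, and these commitments can be extracted from the Hankel matrix already in use. Static linear interconnections obey a different sharp bound, which is at most $m-1$ whenever there are fewer poles at infinity than inputs. Our lower bounds for positive look-ahead concern linear rules, and noisy data are not covered. Theorem~\ref{th:least}(c) suggests committing to the whole vector $u(t+s-1)$ when $B$ and $C$ are uncertain.

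\end{document}
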